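# Partial Optimality Solves Noisy Preordering up to the Hardness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The preordering problem with values $\pm1$ asks for a preorder that differs from a given digraph in as few pairs as possible. It is NP-hard, and known partial optimality conditions lose their effect as noise increases. We determine, up to a constant factor, how much noise can be tolerated. Start from an arbitrary unknown preorder of width $w$, expose each pair with probability $p$, and let an adversary corrupt any of the exposed pairs. We give a deterministic algorithm, correct on every input, that finds an optimal preorder and all pairs on which the optimal preorders agree. Its expected runtime is polynomial if $p\le\varepsilon/w$. For $p=C/w$, no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Here $\varepsilon$, $C$ and the degree of the polynomial are absolute constants. The algorithm rests on a decomposition theorem and on two partial optimality conditions proved by randomized improving maps.

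## 1 Introduction

A *preorder*, that is, a reflexive and transitive relation, groups elements into clusters and orders the clusters partially. Fitting a preorder to pairwise observations is called the preordering problem. For observations in $\{-1,1\}$, as obtained from the follower relation of a social network, it is also called transitivity editing and is NP-hard (Weller et al., 2012).

Partial optimality conditions certify parts of an optimal solution. Stein, Irmai and Andres (2026) introduce such conditions and test them on planted preorders with Gaussian noise. They observe that all variables are fixed under weak noise and none under strong noise. This raises the question of how much noise any efficient method of certification can withstand.

We answer this question for sign noise and every planted preorder. The answer depends on the *width*, the largest number of pairwise incomparable elements. Up to a noise rate of order $1/\text{width}$, the problem can be solved completely. This goes beyond recovering the planted preorder, which is in general not optimal. At a rate larger by a constant factor, the problem is hard. The proofs are collected in App. A.

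### 1.1 Problem statement

Let $V$ be a set of $n$ nodes and $P_V$ the set of ordered pairs of distinct nodes. An *instance* is a set $G\subseteq P_V$, with values $c_e=1$ for $e\in G$ and $c_e=-1$ otherwise. Preorders are subsets of $V^2$, and symmetric differences are taken within $P_V$. A preorder $x$ *flips* the pairs in $x\triangle G$. Its value is
$$\varphi(x)=\sum_{e\in x\cap P_V}c_e=|G|-|x\triangle G|.$$
It is *optimal* if it flips the minimum number $\operatorname{opt}(G)$ of pairs.

**Definition 1.1.** In a *$(w,p)$-planted model*, $y$ is a fixed preorder of width at most $w$. A random set $R\subseteq P_V$ contains each pair independently with probability $p$. An adversary who sees $R$ chooses a set $F\subseteq R$ of *errors*. The instance is $G=y\triangle F$.

The choice $F=R$ gives independent noise.

**Theorem 1.2.** There are a constant $\varepsilon>0$ and a deterministic algorithm with the following properties.

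1. Given any instance $G$, it outputs an optimal preorder. It also decides for each pair whether all, none or only some of the optimal preorders contain it.
2. In every $(w,p)$-planted model with $p\le\varepsilon/w$, its expected runtime is $n^{O(1)}$.

The algorithm is not given $y$, $w$ or $p$, and the polynomial does not depend on them.

**Theorem 1.3.** There is a constant $C$ such that the following holds for every polynomial-time computable $w=w(n)$ with $2C\le w\le n$. If a randomized polynomial-time algorithm finds an optimal preorder with probability at least $2/3$ in every $(w,C/w)$-planted model, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

For bounded width, Thm. 1.2 thus permits errors on a constant fraction of all pairs. For arbitrary preorders, it permits linearly many errors. Both rates, and all rates in between, are best possible up to a constant factor.

## 2 Related Work

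Böcker et al. (2009) fix variables of the preordering problem by comparing global bounds. Stein et al. (2026) generalize their conditions and add cut and join conditions, using the improving maps of Shekhovtsov (2014). For values $\pm1$ and with no variable fixed yet, these cut and join conditions need a directed cut with at most one positive pair. Under independent noise with $3\ln(n)/n\le p\le1/2$, there is no such cut with high probability. Stein et al. also point out that fixing a directed cut need not decompose the problem. Thm. 5.4 provides a decomposition of a different kind.

Weller et al. (2012) solve transitivity editing in time exponential in $\operatorname{opt}(G)$, which in our model can be of order $n^2/w$. Irmai et al. (2026) give an approximation algorithm and linear relaxations. We know of no earlier exact polynomial-time algorithm for noisy preorders of arbitrary shape.

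The closest result is that of Braverman and Mossel (2008). Given a noisy linear order, they find an optimal *linear order* in polynomial time with high probability, at any constant error rate below $1/2$. Thm. 1.2 needs a smaller rate, but admits every planted preorder, optimizes over all preorders and never errs. For correlation clustering, Mathieu and Schudy (2010) and Makarychev et al. (2015) study semi-random models like Def. 1.1 and obtain approximation and recovery guarantees.

Several of our techniques have precedents. Balancing gains and losses by a random order is familiar from Ailon et al. (2008). Thm. 5.2 follows the pattern of expansion rules in kernelization (Thomassé, 2010). Thm. 5.4 uses the monotonicity argument of Topkis (1978). Van Bevern et al. (2018) commit to locally optimal solutions in other editing problems.

## 3 Conflicts and Forced Pairs

A *conflict* of $G$ is a triple $(a,b,d)$ of distinct nodes with $ab,bd\in G$ and $ad\notin G$. Every preorder flips one of its three pairs $ab,bd,ad$. Let $e$ be one of these pairs. The third node is a *witness* of $e$, the pair $e$ is *opposite* to that node, and the other two pairs are the *side pairs*. Witnesses $s$ of $ij\in G$ are of two *types*, $(i,j,s)$ and $(s,i,j)$. Witnesses of $ij\notin G$ are of one type, $(i,s,j)$.

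**Definition 3.1.** A pair is *forced* if every optimal preorder flips it. The set of forced pairs is $Q^*(G)$.

**Lemma 3.2.** If some optimal preorder of $G$ flips all pairs in $Q$, then the optimal preorders of $G\triangle Q$ are precisely the optimal preorders of $G$ that do so.

From now on, $Q\subseteq Q^*(G)$ records the partial optimality established so far. Let $G^+=G\setminus Q$ and $G^-=P_V\setminus(G\cup Q)$. A conflict is *open* if none of its pairs is in $Q$. For a pair $f$, let $\mu(f)$ be the number of conflicts that contain $f$ and whose other two pairs are not in $Q$.

## 4 Improving Maps

For a preorder $x$, write ${\uparrow}v=\{u: vu\in x\}$ and ${\downarrow}v=\{u: uv\in x\}$.

**Definition 4.1.** A *position* in $x$ is a pair $(D,U)$ of a down-closed set $D$ and an up-closed set $U$ with $D\times U\subseteq x$. For $A,B\subseteq V$, let
$$\operatorname{lower}_{A}^{D,U}(x)=\big(x\cup(A\times U)\big)\setminus\big((V\setminus(D\cup A))\times A\big),$$
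$$\operatorname{raise}_{B}^{D,U}(x)=\big(x\cup(D\times B)\big)\setminus\big(B\times(V\setminus(U\cup B))\big).$$

The dicut map of Stein et al. is the case $D=U=\emptyset$.

**Lemma 4.2.** Both relations are preorders, and $(D\cup A,U)$ is a position in the first.

We use these maps to place a set $A$ below a disjoint set $B$. For $u\in V$, let
$$A_u=A\setminus{\downarrow}u,\qquad B_u=B\cap{\downarrow}u,\qquad A^u=A\cap{\uparrow}u,\qquad B^u=B\setminus{\uparrow}u.$$
Order $A\cup B$ uniformly at random. Put $u\in U$ if $A_u\cup B_u$ is non-empty and its first element is in $B$. Put $u\in D$ if $A^u\cup B^u$ is non-empty and its first element is in $A$.

**Lemma 4.3.** $(D,U)$ is a position, and $x'=\operatorname{raise}_B^{D\cup A,U}(\operatorname{lower}_A^{D,U}(x))$ satisfies
$$
\begin{aligned}
\mathbb E\,\varphi(x')-\varphi(x)={}&\sum_{ab\in(A\times B)\setminus x}c_{ab}+\sum_{ba\in(B\times A)\cap x}c_{ba}\Pr[b\notin D,\ a\notin U]\\
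&+\sum_{u\notin B}\ \sum_{a\in A_u,\,b\in B_u}\frac{c_{au}-c_{bu}}{|A_u|+|B_u|}+\sum_{u\notin A}\ \sum_{a\in A^u,\,b\in B^u}\frac{c_{ub}-c_{ua}}{|A^u|+|B^u|}.
\end{aligned}\tag{1}
$$

The first sum can be quadratic in $|A|+|B|$, whereas each irregular pair costs only a constant in the last two sums. To make this precise, call any pair $(I,O)$ of node sets a *profile*, and let
$$\beta^-(a)=|\{u\in O: au\in G^-\}|+|\{u\notin I: ua\in G^+\}|,$$
$$\beta^+(b)=|\{u\notin O: bu\in G^+\}|+|\{u\in I: ub\in G^-\}|.$$
These count the evidence against $a$ lying below, and $b$ above, a node with predecessors $I$ and successors $O$. Let $\ell(A,B)$ be the minimum of $\sum_{a\in A}\beta^-(a)+\sum_{b\in B}\beta^+(b)$ over all profiles with $B\subseteq O$. It is monotone in $A$ and $B$, and it is computed by deciding each $u$ separately.

**Lemma 4.4.** If $x$ is optimal and $A,B$ are disjoint, then
$$|x\cap(A\times B)|+|x\cap(B\times A)|\ge|A||B|-2\ell(A,B).$$

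A *star* at a node $i$ on a set $S\not\ni i$ is one of the families $(is)_{s\in S}$ and $(si)_{s\in S}$, provided that its pairs all have the same value. There are thus four *kinds* of stars. Given $x$, a conflict is *private* to $f$ if $f$ is the only one of its pairs that $x$ flips.

**Lemma 4.5.** Let $x$ be optimal and flip all pairs of a star $(f_s)_{s\in S}$.

(a) $|x\cap S^2|\le2\sum_{s\in S}\mu(f_s)$. In particular, $x$ flips only pairs that lie in a conflict.

(b) $|S|\le2|T|$, where $T$ is the set of pairs that, for some $s\in S$, are opposite to $s$ in a conflict private to $f_s$.

## 5 Partial Optimality Conditions

### 5.1 Layer Condition

By Lemma 4.4, optimal preorders are dense on layered sets. By Lemma 4.5(a), they are sparse on the node sets of flipped stars. Together, these facts force pairs.

**Theorem 5.1.** Let $e\in P_V$ and let $h\ge1$ be an integer. Let $A_1,A_2,A_3$ be disjoint sets of $32h$ witnesses of $e$ each, all of one type. If all their side pairs $f$ satisfy $\mu(f)\le2h$, and $\ell(A_r,A_t)<64h^2$ for all $r<t$, then $e$ is forced.

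### 5.2 Expansion Condition

The next condition applies also to witnesses that are mutually incomparable. For a node $s$, regard the pairs opposite to $s$ in open conflicts as the edges of an undirected multigraph. The non-empty edge sets of its connected components are the *links* of $s$. Links of different nodes count as different, even if they are equal as sets.

**Theorem 5.2.** If a family $\mathcal S$ of links minimizes $17\,|\bigcup\mathcal S|-|\mathcal S|$, then all pairs in $\bigcup\mathcal S$ are forced.

### 5.3 Decomposition

**Definition 5.3.** A set $W\subseteq V$ is *autonomous* in $G$ if no conflict has exactly two nodes in $W$.

Conflicts with exactly one node in $W$ are allowed. This matters because a single node can lie in very many conflicts.

**Theorem 5.4.** Let $W$ be autonomous in $G$, and let $G[W]$ be the instance induced on $W$.

(a) The optimal preorders of $G[W]$ are precisely the restrictions to $W$ of the optimal preorders of $G$.

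(b) If an optimal preorder of $G[W]$ flips all pairs in $Z\subseteq P_W$, then $W$ is autonomous in $G\triangle Z$.

(c) $W$ is autonomous in $G\triangle Q^*(G)$.

## 6 Algorithms

The algorithm tries the budgets $L=1,2,\dots$ until the following four steps finish without aborting. To *solve* an induced instance means to list its optimal preorders by branching on the three pairs of a conflict, to depth $2L$. The attempt aborts if the optimum exceeds $2L$.

### 6.1 Step 1: Guiding the search

Let $\hat G=G$, and let $t$ be the least non-negative integer with $2^tL\ge2n$. For $\Delta=2^tL,2^{t-1}L,\dots,L$, simultaneously toggle all pairs that lie in more than $2\Delta$ conflicts of $\hat G$. The resulting $\hat G$ is used only to propose candidates.

### 6.2 Step 2: Applying Thms. 5.1 and 5.2

Start with $Q=\emptyset$ and add pairs by the following tests until none adds a pair.

Apply Thm. 5.2. The minimization is a maximum closure problem, which is solved by a minimum cut.

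Apply Thm. 5.1 for every pair $e$, every type, every $h\le n$ and all nodes $g,g'$, with two sorts of candidate layers.

* **Thin candidates.** If $\{s: gs,sg'\in\hat G\}$ has at most $6L$ nodes, try all triples of disjoint subsets of it.
* **Thick candidates.** The profile of $g$ is $I=\{g\}\cup\{u:ug\in\hat G\}$ and $O=\{g\}\cup\{u:gu\in\hat G\}$. With this profile, call $s$ *below* $g$ if $\beta^-(s)<h$, and *above* $g$ if $s\in O$ and $\beta^+(s)<h$. Do likewise for $g'$. Among the witnesses whose side pairs have $\mu\le2h$, look for disjoint layers of size $32h$ with $A_1$ below $g$, with $A_2$ above $g$ and below $g'$, and with $A_3$ above both. This is a bipartite matching problem. Any solution has $\ell(A_r,A_t)\le64h(h-1)$ and so satisfies Thm. 5.1.

### 6.3 Step 3: Finding all forced pairs

Call $u\notin U$ *compatible* with $U$ if one can toggle, in $G\triangle Q$, some pairs of $Q$ between $u$ and $U$ so that no conflict consists of $u$ and two nodes of $U$. Each constraint involves two pairs at $u$, so this is a 2-SAT problem.

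For each pair $e$, let $U$ consist of its two ends. Add incompatible nodes one at a time until there are none, and solve $(G\triangle Q)[U]$.

The toggles for different $u$ are disjoint. Together, they make $U$ autonomous in an instance $G\triangle Q'$ with $Q'\subseteq Q$. By Lemma 3.2 and Thm. 5.4(a), the list obtained shows whether all, none or only some optimal preorders of $G$ contain $e$. In particular, this step determines $Q^*(G)$.

### 6.4 Step 4: Assembling a solution

Let $G'=G\triangle Q^*(G)$. While $G'$ has a conflict, compute the smallest autonomous set $U$ containing it, by repeatedly adding the third node of any conflict with two nodes in $U$. Solve $G'[U]$ and replace it by one of its optimal preorders. Finally, output $G'$ together with the diagonal.

**Proposition 6.1.** An attempt with budget $L$ takes time $2^{O(L)}n^{O(1)}$. If it does not abort, its output is correct. It does not abort if $L\ge n^2$.

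## 7 Planted Instances

Fix a planted model. By Dilworth's theorem, $V$ can be partitioned into at most $w$ chains of $y$. List each chain in an order consistent with $y$, and measure distances within a chain in this list. A *$y$-witness* of a pair $e$ is a witness of $e$ in the instance $y\triangle\{e\}$.

Consider a pair $vu$. The nodes $t$ of the chain of $u$ with $vt\in y$ form a final segment, and so split the chain at a gap. The *run* of $vu$ at $u$ consists of $u$ and the nodes between $u$ and this gap. The run of $uv$ at $u$ is defined likewise, from the initial segment $\{t:tv\in y\}$. The size of the run is the *depth* of the pair at $u$. All nodes of a run, except the ends of the pair, are $y$-witnesses of one type.

Let $N_v(r)$ be the set of pairs with one end $v$ whose depth at the other end is at most $r$, or whose other end is in the chain of $v$ at distance at most $r$. Then $|N_v(r)|\le4wr+4r\le8wr$.

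Given $Q$, call $F^\circ=F\setminus Q$ the set of *residual errors*, and let $G^\circ=y\triangle F^\circ$. By Lemma 3.2, $G^\circ$ and $G$ have the same optimal preorders. Let $d_v$ be the number of residual errors at $v$. With $K=1024$, define
$$
\begin{aligned}
\sigma_v&=\max\{h\in\mathbb N_0:|R\cap N_v(Kh)|\ge h\},\\
\delta_v&=\max\{d_v,\sigma_v\},\\
\theta_v&=\max\{h\in\mathbb N_0:\text{at least $h$ nodes $u$ in the chain of $v$, at distance}\le Kh,\text{ have }\delta_u\ge h\},\\
\tau_v&=\max\{\delta_v,\theta_v\}.
\end{aligned}
$$
Thus $\tau_v$ measures how noisy the surroundings of $v$ are.

**Definition 7.1.** $Q$ is *saturated* if

* (S1) every residual error $ij$ has depth at most $K\max\{\tau_i,\tau_j\}$ at both ends, and
* (S2) every family $\mathcal S$ of links has $|\mathcal S|\le17\,|\bigcup\mathcal S|$.

A node set is *closed* if, whenever it contains an end of a residual error, it contains both ends and all $y$-witnesses of that error.

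**Lemma 7.2.** Closed sets are autonomous in $G^\circ$. If, after Step 2, every node lies in a closed set with at most $L$ residual errors, then the attempt does not abort.

**Lemma 7.3.** Suppose $\sigma_v<L$ for all $v$. Then every pair in $\hat G\triangle y$ has at most $4L$ $y$-witnesses, and every node is an end of at most $L$ such pairs.

**Lemma 7.4.** $Q^*(G)$ is saturated. If $\sigma_v<L$ for all $v$, so is the set $Q$ computed in Step 2.

**Lemma 7.5.** There is an absolute constant $C_0$ such that the following holds if $\eta:=C_0pw\le1/2$. For every node $v$ and every $k\ge1$, each of these events has probability at most $2\eta^k$:

(a) $\sigma_v\ge k$.

(b) For some $F\subseteq R$ and some saturated $Q$, the smallest closed set containing $v$ has at least $k$ residual errors.

These lemmas yield Thm. 1.2. They also locate the optimal preorders.

**Corollary 7.6.** For $p\le\varepsilon/w$, the maximum of $|x\triangle y|$ over all optimal $x$ has expectation $O(pwn)$.

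## 8 Conclusion

For semi-random sign noise on a preorder of width $w$, exact preordering passes from tractable to hard at the rate $\Theta(1/w)$. On the tractable side, every pair on which the optimal preorders agree can be certified efficiently. Our constants are not optimized, and we make no claim about practical runtime. The lower bound makes use of the adversary. The complexity under independent noise above the threshold remains open, as does an analogue for real values.

## A Proofs

### Proof of Lemma 3.2

Every preorder $x$ satisfies $|x\triangle(G\triangle Q)|\ge|x\triangle G|-|Q|$, with equality if and only if $Q\subseteq x\triangle G$. ∎

### Proof of Lemma 4.2

The two maps correspond under reversal of all pairs, so consider $x^1=\operatorname{lower}_A^{D,U}(x)$. It is reflexive. The set $U$ is up-closed in $x^1$ because new pairs end in $U$. The set $D\cup A$ is down-closed in $x^1$ because new pairs start in $A$ and all pairs entering $A$ from outside $D\cup A$ are removed. Moreover, $(D\cup A)\times U\subseteq x^1$.

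Let $ab,bd\in x^1$. If one of these pairs is in $A\times U$, then $a\in D\cup A$ and $d\in U$, so $ad\in x^1$. Otherwise $ad\in x$. This pair is not removed, since $d\in A$ implies $a\in D\cup A$. ∎

### Proof of Lemma 4.3

As $u$ moves up in $x$, the set $A_u$ shrinks and $B_u$ grows. Hence $U$ is up-closed. Symmetrically, $D$ is down-closed.

Let $u\in D$ and $u'\in U$, due to first elements $a\in A^u$ and $b\in B_{u'}$. If $a$ precedes $b$, then $a\notin A_{u'}$, so $ua,au'\in x$. Otherwise $b\notin B^u$, so $ub,bu'\in x$. In both cases $uu'\in x$.

The preorder $x'$ arises from $x$ by the following changes.

* All of $A\times B$ is added.
* For $u\notin B$, the set $A_u\times\{u\}$ is added if $u\in U$, and $B_u\times\{u\}$ is removed otherwise.
* For $u\notin A$, the set $\{u\}\times B^u$ is added if $u\in D$, and $\{u\}\times A^u$ is removed otherwise.

Whenever the denominators are non-zero, $\Pr[u\in U]=|B_u|/(|A_u|+|B_u|)$ and $\Pr[u\in D]=|A^u|/(|A^u|+|B^u|)$. The three items therefore give the first, third and fourth sum in (1). The only pairs that can be listed twice are the pairs $ba\in(B\times A)\cap x$, namely when $b\notin D$ and $a\notin U$. The second sum corrects for this. ∎

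### Proof of Lemma 4.4

Fix a profile attaining $\ell(A,B)$. Since $x$ flips all of $Q$, a negative pair outside $x$ is in $G^-$, and a positive pair in $x$ is in $G^+$.

The first sum in (1) is at least $|(A\times B)\setminus x|-2|G^-\cap(A\times B)|$. As $B\subseteq O$, the pairs of $G^-\cap(A\times B)$ are counted in the first part of $\beta^-$, with $u\in B$. The second sum is at least $-|x\cap(B\times A)|$.

A term of the third sum is negative only if $au\in G^-$ and $bu\in G^+$. Charge it to the entry $u$ of the first part of $\beta^-(a)$ if $u\in O$, and of the first part of $\beta^+(b)$ otherwise. Here $u\notin B$. Owing to the denominator, each entry is charged at most $2$ in total. Charge the fourth sum likewise, to the second parts of $\beta^+$ and $\beta^-$.

By optimality of $x$,
$$0\ge|(A\times B)\setminus x|-|x\cap(B\times A)|-2\ell(A,B).\qquad∎$$

### Proof of Lemma 4.5

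By symmetry, let $f_s=is$. At most $\mu(f_s)$ conflicts are private to $f_s$, because pairs that $x$ does not flip are outside $Q$. The last claim of (a) is the case $|S|=1$.

**Case 1: $c_{is}=1$ and $is\notin x$ for all $s\in S$.**

(a) None of the preorders $\operatorname{lower}_{\{i\}}^{{\downarrow}s,{\uparrow}s}(x)$ with $s\in S$, nor $\operatorname{raise}_S^{{\downarrow}i,{\uparrow}i}(x)$, is better than $x$. Summing the changes in value gives
$$0\ge|x\cap S^2|+|S|+\sum_{s\in S}\Big(\sum_{u\in{\uparrow}s\setminus({\uparrow}i\cup S)}(c_{iu}-c_{su})+\sum_{u\in{\downarrow}i\setminus({\downarrow}s\cup\{i\})}(c_{us}-c_{ui})\Big).$$
Each negative term equals $-2$ and corresponds to a conflict $(i,s,u)$ or $(u,i,s)$ private to $is$.

(b) Apply (1) with $A=\{i\}$ and $B=S$. The first sum is $|S|$. The second vanishes: if some $si\in x$, then $A_i=\emptyset\ne B_i$, so $i\in U$ surely. In the third sum, each $u$ contributes at least $-2$. It contributes negatively only if some conflict $(i,s,u)$ is private to $is$, and then $iu\in T$. The same holds for the fourth sum, with $(u,i,s)$ and $ui\in T$. Hence $0\ge|S|-2|T|$.

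**Case 2: $c_{is}=-1$ and $is\in x$ for all $s\in S$.** Let $M={\uparrow}i\setminus(S\cup\{i\})$ and $S_u=S\cap{\uparrow}u$. For $u\in M$ and $s\in S_u$, the sum $c_{iu}+c_{us}$ is positive only if $(i,u,s)$ is a conflict private to $is$.

(a) Sum the changes in value for $\operatorname{raise}_{\{i\}}^{\emptyset,V\setminus{\downarrow}s}(x)$ with $s\in S$ and for $\operatorname{lower}_S^{V\setminus{\uparrow}i,\emptyset}(x)$. This gives
$$0\ge|x\cap S^2|+|S|-\sum_{u\in M}\sum_{s\in S_u}(c_{iu}+c_{us}).$$

(b) Order $S\cup\{i\}$ uniformly at random. Let $D$ be the union of the sets ${\downarrow}s$ over all $s$ preceding $i$. Let $x^1=\operatorname{raise}_{\{i\}}^{\emptyset,V\setminus D}(x)$. The set $U^1=\{i\}\cup({\uparrow}i\setminus D)$ is up-closed in $x^1$. Let $x'=\operatorname{lower}_S^{V\setminus U^1,\emptyset}(x^1)$.

In $x'$, all pairs $is$ are removed. For $u\in M$, the pair $iu$ is removed with probability $|S_u|/(|S_u|+1)$, and otherwise all pairs $us$ with $s\in S_u$ are removed. Nothing else changes. Hence
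$$0\ge|S|-\sum_{u\in M}\sum_{s\in S_u}\frac{c_{iu}+c_{us}}{|S_u|+1}\ge|S|-2|T|.\qquad∎$$

### Proof of Theorem 5.1

Suppose an optimal $x$ does not flip $e$. Then every witness has a flipped side pair at one of the two ends of $e$. In each layer, one end accounts for at least $16h$ witnesses. For two layers $A_r,A_t$ with $r<t$, this is the same end. Choose such witnesses $A\subseteq A_r$ and $B\subseteq A_t$ with $|A|=|B|=16h$.

The witnesses are of one type, so their side pairs at this end form a star on $S=A\cup B$. Lemma 4.5(a) gives $|x\cap S^2|\le2\cdot32h\cdot2h=128h^2$. Lemma 4.4 gives $|x\cap S^2|>256h^2-128h^2$, a contradiction. ∎

### Proof of Theorem 5.2

Let $x$ be optimal, and let $P$ be the set of pairs in $\bigcup\mathcal S$ that $x$ does not flip. Let $\mathcal S'\subseteq\mathcal S$ consist of the links that meet $P$. Removing $\mathcal S'$ from $\mathcal S$ removes $P$ from the union. By minimality, $|\mathcal S'|\ge17|P|$.

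For each link in $\mathcal S'$, say of the node $s$, choose an open conflict in which a pair of $P$ from this link is opposite to $s$. Choose a flipped side pair of this conflict. It joins $s$ to some node $i$ and is not in $Q$. Only one link of $s$ touches $i$, so distinct links give distinct $(i,s)$. Group the chosen side pairs into stars, by $i$ and by kind. These stars have total size $|\mathcal S'|$.

A conflict private to a chosen side pair is open. Its pair opposite to $s$ has the end $i$, so it belongs to the same link. Being unflipped, it is in $P$. By Lemma 4.5(b), each star at $i$ is thus at most twice as large as the number of pairs of $P$ at $i$. With four kinds and two ends per pair, $|\mathcal S'|\le16|P|$. Hence $P=\emptyset$. ∎

### Proof of Theorem 5.4

Define the *allowed* and the *required* pairs:
$$\mathcal A=\{ab\in P_W: c_{au}\ge c_{bu}\text{ and }c_{ua}\le c_{ub}\text{ for all }u\notin W\},$$
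$$\mathcal R=\{ab\in P_W: au,ub\in G\text{ for some }u\notin W\}.$$
Autonomy is equivalent to $\mathcal R\subseteq G[W]\subseteq\mathcal A$.

(b) Let $z$ be optimal for $G[W]$. It suffices to show $\mathcal R\subseteq z\cap P_W\subseteq\mathcal A$. By Lemma 4.5(a), each pair flipped by $z$ lies in a conflict within $W$.

If $z$ inserts $ab$, then $at,tb\in G[W]\subseteq\mathcal A$ for some $t$, so $ab\in\mathcal A$. Suppose $z$ deletes a pair $ab\in\mathcal R$, with $au,ub\in G$ and $u\notin W$. By symmetry, let the conflict be $(a,b,t)$. Then $bt\in\mathcal A$ gives $ut\in G$. So $at\in\mathcal R\subseteq G$, a contradiction.

(a) Let $x$ be optimal for $G$, and let $x_0$ be its restriction to $V\setminus W$. Order the positions in $x_0$ by $(D,U)\le(D',U')$ if $D\subseteq D'$ and $U\supseteq U'$. They form a lattice with meet $(D\cap D',U\cup U')$ and join $(D\cup D',U\cap U')$. For $a\in W$, the function
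$$f_a(D,U)=\sum_{u\in D}c_{ua}+\sum_{u\in U}c_{au}$$
is modular. It therefore has a least maximizer $\pi_a=(D_a,U_a)$.

If $ab\in\mathcal A$, then $f_b-f_a$ is non-decreasing, so
$$f_a(\pi_a\wedge\pi_b)-f_a(\pi_a)=f_a(\pi_b)-f_a(\pi_a\vee\pi_b)\ge f_b(\pi_b)-f_b(\pi_a\vee\pi_b)\ge0.$$
Thus
$$ab\in\mathcal A\ \Longrightarrow\ \pi_a\le\pi_b.\tag{2}$$

Now let $a\ne b$ and $J=U_a\cap D_b\ne\emptyset$. Both $(D_a,U_a\setminus D_b)$ and $(D_b\setminus U_a,U_b)$ are positions, and the second is strictly below $\pi_b$. Hence $\sum_{u\in J}c_{au}\ge0$ and $\sum_{u\in J}c_{ub}>0$. So $c_{au}=c_{ub}=1$ for some $u\in J$. Thus
$$U_a\cap D_b\ne\emptyset\ \Longrightarrow\ ab\in\mathcal R.\tag{3}$$

Take any optimal preorder $z$ of $G[W]$. Let $x^-$ be the union of $x_0$, $z$, and the sets $D_a\times\{a\}$ and $\{a\}\times U_a$ for $a\in W$. Transitivity holds on triples with one node in $W$ because each $\pi_a$ is a position. It holds on triples with two nodes in $W$ by (2), (3) and $\mathcal R\subseteq z\cap P_W\subseteq\mathcal A$. So $x^-$ is a preorder.

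It is at least as good as $x$ inside $W$, and on the pairs between each $a\in W$ and $V\setminus W$. Hence $x^-$ is optimal, and equality holds in each part. This proves (a).

(c) By the equality just noted, the position of each $a\in W$ in $x$ maximizes $f_a$, and so is at least $\pi_a$. Thus $x^-$ keeps all pairs of $x$ that leave $W$ and adds none that enters $W$. Symmetrically, the greatest maximizers give an optimal $x^+$ that keeps all pairs entering $W$ and adds none that leaves $W$. Its positions also satisfy (2) and (3).

Let $G^*=G\triangle Q^*(G)$. By (a) and (b), $\mathcal R\subseteq G^*[W]\subseteq\mathcal A$. On each single pair, $G^*$ agrees with some optimal preorder. Let $a,b\in W$ and $u\notin W$.

Suppose $(a,b,u)$ is a conflict of $G^*$. Then $ab\in\mathcal A$. For an optimal $x$ containing $bu$, the preorder $x^-$ contains both $bu$ and $au$. For an optimal $x$ omitting $au$, the preorder $x^+$ omits both. So neither pair is forced. Hence $bu\in G$ and $au\notin G$, contradicting $ab\in\mathcal A$. Conflicts $(u,a,b)$ are symmetric.

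Suppose $(a,u,b)$ is a conflict of $G^*$. Then $ab\notin\mathcal R$. For an optimal $x$ containing $au$, the preorder $x^-$ contains $au$ but not $ub$. For an optimal $x$ containing $ub$, the preorder $x^+$ contains $ub$ but not $au$. Again neither pair is forced. Hence $au,ub\in G$, contradicting $ab\notin\mathcal R$. ∎

### Proof of Proposition 6.1

Step 2 maintains $Q\subseteq Q^*(G)$ by Thms. 5.1 and 5.2. Step 3 is justified in Sec. 6.3.

Consider a replacement in Step 4. By Thm. 5.4(a) and Lemma 3.2, every optimal preorder of the new instance is optimal for the old one and agrees with the new one on the toggled pairs. By Thm. 5.4(b), no conflict is created, and at least one is destroyed. After at most $n^3$ replacements, $G'$ is transitive, and hence optimal for $G$.

Only the thin candidates and the branching take more than polynomial time, and they contribute a factor $2^{O(L)}$. Every induced instance has optimum at most $n^2$. ∎

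### Proof of Lemma 7.2

Let $W$ be closed. No residual error joins $W$ to its complement. In a conflict of $G^\circ$ with exactly two nodes in $W$, the pair inside $W$ would therefore be a residual error and the third node a $y$-witness of it. So $W$ is autonomous in $G^\circ$.

Unions of closed sets are closed. Under the hypothesis, any two nodes thus lie in a closed set $W$ with $\operatorname{opt}(G^\circ[W])\le2L$. By Thm. 5.4(a), every optimal preorder differs from $G^\circ$ in at most $2L$ pairs inside $W$.

*Step 3.* Choose such a $W$ containing the ends of $e$. Consider the instance that equals $G\triangle Q$ inside $W$ and $G^\circ$ elsewhere. By Thm. 5.4(a) and (b), $W$ is autonomous in it. It differs from $G\triangle Q$ only on $Q$. So every $u\notin W$ is compatible with every subset of $W$, and $U\subseteq W$ throughout. An optimal preorder differs from $G\triangle Q$ only where it differs from $G^\circ$. Hence $\operatorname{opt}((G\triangle Q)[U])\le2L$.

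*Step 4.* Initially $G'=G^\circ\triangle Q^*(G^\circ)$. By Thm. 5.4(c), closed sets are autonomous in $G'$. They remain so, as no conflict is created. Choose $W$ as above, containing two nodes of the current conflict. Then $U\subseteq W$. An optimal preorder of $G'$ is optimal for $G^\circ$ and agrees with $G'$ on $G'\triangle G^\circ$. Hence $\operatorname{opt}(G'[U])\le2L$. ∎

### Proof of Lemma 7.3

Call the pairs of the current $\hat G\triangle y$ *wrong*. We show that before round $\Delta$, all wrong pairs are in $R$ and each node has at most $\Delta$ of them. This holds initially.

If a pair is not wrong, each conflict containing it has a wrong side pair, and distinct conflicts have distinct side pairs. So the pair lies in at most $2\Delta$ conflicts and is not toggled. A wrong pair with more than $4\Delta$ $y$-witnesses loses at most $2\Delta$ of them to wrong side pairs, and is toggled.

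The remaining wrong pairs thus have at most $4\Delta$ $y$-witnesses, and depth at most $4\Delta+2\le K\Delta/2$ at both ends. If $\Delta\ge2L$, then $\sigma_v<\Delta/2$, so fewer than $\Delta/2$ of them are at $v$. This completes the induction. The last round, $\Delta=L$, gives the claim. ∎

### Proof of Lemma 7.4

If (S2) fails, Thm. 5.2 forces a pair outside $Q$. This is impossible for both choices of $Q$.

Suppose (S1) fails for a residual error $e$ with ends $i,j$, whose depth at $j$ is $r$. Let $h=\lceil r/K\rceil$. Then $h>\max\{\tau_i,\tau_j\}\ge1$, so $512h<r\le Kh$. From the run of $e$ at $j$, discard

* the nodes $i$ and $j$;
* the nodes $t$ with $\delta_t\ge h$, of which there are fewer than $h$ because $\theta_j<h$;
* the nodes with a side pair in $R$. The side pairs lie in $N_i(Kh)$ and $N_j(Kh)$, and $\sigma_i,\sigma_j<h$, so there are at most $2h-2$ such nodes.

More than $509h$ nodes remain. Call them *good*, and list them as $g_1,g_2,\dots$ along the chain. They are witnesses of $e$ in $G$, all of one type.

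A side pair $f$ of a good node is not an error. Every conflict counted by $\mu(f)$ therefore contains a residual error at an end of $f$, and different conflicts contain different ones. Hence $\mu(f)\le2h$.

Let $A,B$ be sets of good nodes with $A$ listed before $B$. Let $I$ be the down-closure of $A$ and $O$ the up-closure of $B$ in $y$. For this profile, $\beta^-(a)$ and $\beta^+(b)$ count only residual errors at $a\in A$ and $b\in B$. So $\ell(A,B)\le(h-1)(|A|+|B|)$. Consequently, any $96h$ good nodes, split in order into three equal layers, satisfy Thm. 5.1. Thus $e$ is forced, which settles the case $Q=Q^*(G)$.

It remains to show that Step 2 finds layers for $e$, contradicting $e\notin Q$. For the rest of this proof, ${\uparrow}$ and ${\downarrow}$ refer to $y$, and $[a,b]={\uparrow}a\cap{\downarrow}b$.

*Some interval $[g_m,g_{m+100h}]$ has at most $4L+2$ nodes.* Let $g=g_m$ and $g'=g_{m+100h}$. By Lemma 7.3, the set $\{s:gs,sg'\in\hat G\}$ has at most $6L$ nodes. By the proof of that lemma, $\hat G\triangle y\subseteq R$. So the set contains each good node $s$ listed between $g$ and $g'$, unless $gs\in R$ or $sg'\in R$. Since $\sigma_g,\sigma_{g'}<h$, there are at most $2h-2$ exceptions. At least $96h$ good nodes remain, and a thin candidate succeeds.

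*All these intervals have more than $4L+2$ nodes.* Let $g=g_{132h}$, $g'=g_{364h}$ and
$$A_1=\{g_1,\dots,g_{32h}\},\quad A_2=\{g_{232h+1},\dots,g_{264h}\},\quad A_3=\{g_{464h+1},\dots,g_{496h}\}.$$
Let $a\in A_1$, and let $(I,O)$ be the profile of $g$. Consider a pair $ug$ with $u\in{\downarrow}a$, or a pair $gu$ with $u\notin{\uparrow}a$. All nodes of $[a,g]\setminus\{u,g\}$ are $y$-witnesses of this pair, and there are more than $4L$ of them. By Lemma 7.3, $\hat G$ agrees with $y$ on the pair.

Hence ${\downarrow}a\subseteq I$ and $O\subseteq{\uparrow}a$. It follows that $\beta^-(a)\le d_a<h$, so $a$ is below $g$. The same argument and its reversal show that $A_2$ is above $g$ and below $g'$, and that $A_3$ is above both. The matching problem is therefore feasible, and a thick candidate succeeds. ∎

### Proof of Lemma 7.5

(a) The probability is at most $\sum_{h\ge k}\binom{8wKh}{h}p^h\le\sum_{h\ge k}(8\mathrm eKwp)^h$.

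(b) Fix $R$, $F$ and a saturated $Q$ as in the event. We describe an exploration that knows $y$, *inspects* pairs for membership in $R$, and reads some advice. It starts with the given node discovered. It processes each discovered node $v$ once, in a fixed order of preference, as follows.

1. Read a number $\rho_v$, in unary. The advice sets $\rho_v$ to the maximum of $\tau_v$ and of $\tau_u$ over all undiscovered nodes $u$ joined to $v$ by a residual error.
2. Inspect $N_v(K\rho_v)$. Discover all nodes in the chain of $v$ at distance at most $K\rho_v$.
3. For each newly inspected pair in $R$, read one bit stating whether it is a residual error. If so, discover its ends and its $y$-witnesses. For each witness discovered for the first time, inspect its two side pairs (for one type), and treat these by the same rule.

Let $W$ be the set of nodes discovered.

*$W$ is closed.* Consider a residual error between $v\in W$ and $u$. If $u$ is undiscovered when $v$ is processed, the error is inspected at that time, by (S1). Otherwise $u\in W$, and the error is inspected when the end with the larger $\tau$ is processed, at the latest.

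Let $m$ be the number of inspected pairs in $R$. The number of residual errors in $W$ is at most $m$, so $m\ge k$.

*The radii sum to $O(m)$.* For $v\in W$, the number $\delta_v$ is at most the number of inspected pairs of $R$ at $v$. So $\sum_W\delta_v\le2m$.

Let each $v\in W$ send one unit to each of $\theta_v$ nodes as in the definition of $\theta_v$. These nodes are in $W$. A node $u$ receives only if $\delta_u\ge1$, and only from distance at most $K\delta_u$. So it receives at most $3K\delta_u$, and $\sum_W\theta_v\le6Km$.

A node $u$ enters the maximum in item 1 as an undiscovered neighbor at most once, because it is then discovered. Hence $\sum_W\rho_v\le2\sum_W\tau_v=O(m)$.

*$|W|=O(m)$.* Item 2 discovers $O(m)$ nodes, and at most $2m$ nodes of $W$ have $d_v>0$. Apart from these and the starting node, each $s\in W$ has $d_s=0$ and was first discovered as a $y$-witness of a residual error $e$ in $W$. There are three cases.

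* A side pair of $s$ is in $R$. This pair was inspected, so there are at most $2m$ such nodes.
* No side pair is in $R$, but one is in $Q$. Every optimal preorder differs from $G^\circ$ on this pair. By Thm. 5.4(a), $W$ contains at most $\operatorname{opt}(G^\circ[W])\le m$ such pairs. So there are at most $2m$ such nodes.
* No side pair is in $R\cup Q$. Then $e$ is opposite to $s$ in an open conflict. Every open conflict contains a residual error, and $d_s=0$, so the links of $s$ consist of residual errors. The link containing $e$ is connected and therefore lies in $W$. By (S2), applied to these links, there are at most $17m$ such nodes.

*Union bound.* For an absolute integer constant $C_1$, the exploration thus reads at most $C_1m$ bits, inspects at most $C_1wm$ pairs, and finds $m$ pairs of $R$.

For a fixed advice string, the exploration depends only on $y$ and on the outcomes of its inspections. Each newly inspected pair is in $R$ with probability $p$, independently of the past. The probability of finding $m$ pairs of $R$ within $C_1wm$ inspections is therefore at most
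$$\binom{C_1wm}{m}p^m\le(\mathrm eC_1wp)^m.$$
After padding, there are $2^{C_1m}$ advice strings. Take $C_0\ge\max\{2^{C_1}\mathrm eC_1,\,8\mathrm eK\}$ and sum over $m\ge k$. ∎

### Proof of Theorem 1.2

The first property follows from Prop. 6.1. Let $a\ge1$ be a constant such that the attempt with budget $L$ takes time $O(2^{aL}n^a)$. Choose $\varepsilon=2^{-a-1}/C_0$, so that $\eta\le2^{-a-1}$.

By Lemmas 7.2, 7.4 and 7.5, the attempt with budget $L$ aborts with probability at most $4n\eta^L$, whatever the adversary does. Up to a constant factor, the expected runtime is thus at most
$$\sum_{L\ge1}2^{aL}n^a\cdot4n\,2^{-(a+1)(L-1)}=O(n^{a+1}).\qquad∎$$

### Proof of Corollary 7.6

Take $Q=Q^*(G)$, which is saturated. An optimal $x$ is optimal for $G^\circ$, so $|x\triangle y|\le2|F^\circ|=\sum_vd_v$. By Lemma 7.5(b), $\mathbb E\,d_v\le\sum_{k\ge1}2\eta^k\le4C_0pw$. ∎

### Proof of Theorem 1.3

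We reduce from computing the independence number $\alpha(H)$ of a graph $H$ of maximum degree three, which is NP-hard (Garey et al., 1976). Let $H$ have $N$ nodes, with $N$ large. Orient $H$ so that all in-degrees and out-degrees are at most two.

For $t\ge1$, define a digraph $\Gamma_t$. It has an arc $v^-v^+$ for each node $v$ of $H$. For each arc $uv$ of $H$, it has a path of $2t+2$ arcs from $u^+$ to $v^-$, through new nodes. Regard two arcs of $\Gamma_t$ as adjacent if they are consecutive. This yields $H$ with each edge subdivided $2t+2$ times. As in Poljak (1974), the largest number of pairwise non-consecutive arcs is therefore
$$\alpha_t=\alpha(H)+(t+1)|E(H)|.$$
This is also the size of a maximum directed cut of $\Gamma_t$.

Let $n=N^{130}$, $w=w(n)$ and $p=C/w$. The reduction chooses $y$, samples $R$ and plays the adversary. With probability $1-o(1)$, it produces an instance $G$ such that $\operatorname{opt}(G)$ determines $\alpha(H)$. If the construction fails, it sets $F=\emptyset$. This implies the theorem.

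**Case 1: $w\ge N^{10}$.** Let $y$ consist of an antichain $X$ of $w$ nodes, with all other nodes in one class above $X$. Let $t=\lceil0.6\log_2w\rceil$. We find a copy of $\Gamma_t$ in $R\cap P_X$ and take it as $F$.

To *expand* a node outward, inspect the pairs from it to $\lfloor w/2\rfloor$ unused nodes of $X$. If at least two of these pairs are in $R$, take two of their heads as children and mark them used. Inward expansion is symmetric. No pair is inspected twice. For large $C$, each expansion thus succeeds independently with probability at least $0.99$.

A *trial* for a node $v$ of $H$ takes an unused node $v^-$ and obtains $v^+$ by one outward expansion. It then grows an out-tree of depth $t$ from $v^+$ and an in-tree of depth $t+1$ from $v^-$. The trial succeeds if each of the four subtrees at the children of the two roots has at least $w^{0.55}$ leaves at full depth.

These subtrees are Galton–Watson trees with at most two children per node and mean at least $1.98$, and $1.98^{t-1}\ge w^{0.59}/2$. By the second moment method, a trial succeeds with probability bounded below by a positive constant. So $N$ trials for each node of $H$ suffice with probability $1-o(1)$. They use $O(N^2w^{0.6})=o(w)$ nodes.

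For each arc $uv$ of $H$, reserve one out-subtree of $u^+$ and one in-subtree of $v^-$. The at least $w^{1.1}$ pairs between their leaves at full depth are uninspected. One of them is in $R$, except with probability $\exp(-Cw^{0.1})$. This completes a path of $2t+2$ arcs.

Every preorder on $X$ extends to $V$ without further flips, so $\operatorname{opt}(G)=\operatorname{opt}(\Gamma_t)$. Any two consecutive arcs of $\Gamma_t$ form a conflict whose missing pair lies in no other conflict. In a set of pairs meeting all conflicts, each missing pair can thus be replaced by an arc. Conversely, a set of pairwise non-consecutive arcs is transitive. Hence $\operatorname{opt}(G)=|\Gamma_t|-\alpha_t$.

**Case 2: $w<N^{10}$.** Let $y$ be an equivalence relation with the following classes. Four classes $X_1,\dots,X_4$ have $2N^{33}$ nodes each, and $X$ is their union. The other nodes are split evenly into $Y$ and $Z$. Each of $Y$ and $Z$ is split evenly into $\lfloor(w-4)/2\rfloor$ classes, of size at most $2n/w$. The width is at most $w$, and $N^{-10}\le p\le1/2$. The errors are of three sorts.

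* A copy of $\Gamma_1$ in $X$, whose arcs join different classes. The digraph $\Gamma_1$ has at most $7N$ nodes and maximum degree three, so it has a proper 4-coloring. Embed its nodes one by one, each from its own pool of $N^{31}$ candidates in the class of its color. A candidate fits with probability at least $p^3\ge N^{-30}$.
* For each $v\in X$, all pairs from a set $Y_v\subseteq Y$ to $v$ and from $v$ to a set $Z_v\subseteq Z$. These sets are pairwise disjoint and have $\Delta=N^{67}$ nodes each. They are selected from disjoint pools of $N^{78}$ nodes.
* All pairs of $R\cap(Y\times Z)$ outside the blocks $Y_v\times Z_v$.

By Chernoff bounds, the selections succeed with probability $1-o(1)$, and the following holds as well. For all distinct $a,a'\in Y$, at least $pn/6$ nodes $b\in Z\setminus\bigcup_vZ_v$ have $a'b\in G$ and $ab\notin G$. The reversed statement holds for all pairs in $Z$. We bound the flips of a preorder $x$ on disjoint sets of pairs.

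*The background.* Let $M$ be the number of pairs within the classes of $Y$ and $Z$. If $x$ keeps such a pair, one of its ends has at least $pn/12$ flipped pairs in $Y\times Z$ outside the blocks. Let $T$ be the set of nodes with that many such flips. Then $x$ keeps at most $4|T|n/w$ of the $M$ pairs, and it flips at least $|T|pn/24$ pairs of $Y\times Z$ outside the blocks. For $C\ge96$, these two sets of pairs together contain at least $M$ flips.

*The nodes of $X$.* Suppose $x$ keeps $r$ pairs from $Y_v$ to $v$ and $s$ pairs from $v$ to $Z_v$. On these $2\Delta$ pairs and the block $Y_v\times Z_v$, it flips at least $2\Delta-r-s+rs\ge\Delta$ pairs. It flips at least $3\Delta/2$ unless $v$ is a *source* ($r=0$ and $s>\Delta/2$) or a *sink* ($s=0$ and $r>\Delta/2$). Moreover, if $vv'\in x\cap P_X$ and $v'$ is a source or $v$ is a sink, then $x$ inserts more than $\Delta/2$ pairs of $\{v\}\times Z_{v'}$ or of $Y_v\times\{v'\}$.

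Conversely, for any $S\subseteq X$, the pairs of $G$ from $Y\cup S$ to $Z\cup(X\setminus S)$ form a transitive relation. It flips exactly $M+\Delta|X|$ pairs outside $P_X$. Since $\Delta/2>|X|^2$, in an optimal preorder every node of $X$ is a source or a sink, and all pairs inside $X$ lead from sources to sinks. Therefore
$$\operatorname{opt}(G)=M+\Delta|X|+|G[X]|-\kappa,$$
where $\kappa$ is the size of a maximum directed cut of $G[X]$.

The pairs within each $X_i$ contribute at most $N^{66}$ to a directed cut. For any cut of $\Gamma_1$, this bound is attained by distributing the unused nodes of $X_i$ so that $X_i$ is bisected. Hence $\kappa=4N^{66}+\alpha_1$, which determines $\alpha(H)$. ∎
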